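# THE PRICE OF IDEAL LOCALIZED MODEL SELECTION FOR SMOOTH REGRESSION

Claude

*Autonomous unpublished manuscript*

Ideal localized selection uses, at each value of the predictors, the candidate procedure with the smallest risk there. We ask how closely its integrated risk $r$ can be approached when nothing is assumed about the preference region. The setting is Gaussian regression with uniform design on $[0,1]^d$ and a fixed number of semialgebraic (e.g., polynomial) candidates of bounded complexity, whose errors lie in a $\beta$-Hölder ball. For $r$ between the parametric and nonparametric rates, we construct a selection rule with risk of order at most $(r^d/n)^{2\beta/(2\beta d+2\beta+d)}$. No estimator has a better worst-case rate when the candidates are a fitted constant and a fitted line through the origin. For any two distinct polynomial least squares models, the worst-case price relative to ideal selection is at least a power of $n$.

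## 1. INTRODUCTION

When the ranking of regression procedures changes with location, the natural target is the rule that uses each procedure where it is best. Yang (2008) studied this ideal localized selection and observed that it can be arbitrarily better than global selection. His Theorem 2 approaches the ideal risk when the preference region is well approximated by a given class of sets with controlled metric entropy. The preference region, however, depends on the unknown regression function, and one seldom knows a suitable class.

This raises two questions.

1. Can the assumption on the preference region be replaced by an ordinary smoothness assumption?
2. If so, how much of the gain promised by ideal selection can be realized?

Earlier work points in different directions. Ideal selection of orthogonal coefficients can be mimicked within a logarithmic factor (Donoho and Johnstone, 1994), and so can ideal local bandwidth choice when the bias is replaced by a monotone majorant (Lepski, Mammen, and Spokoiny, 1997). In contrast, Devroye and Lugosi (2000) proved that the ideal variable bandwidth for density estimation cannot be mimicked within a constant factor in $L_1$. Gao, He, and Yang (2026) proved asymptotic optimality of localized model averaging, but relative to smooth weight functions. Closest to our formulation, Zhou (2026) considered a single fixed predictor with a Hölder smooth error of squared norm at most $r$. Up to a term of order $1/n$, the minimax risk then has the order of the smaller of $r$ and the nonparametric rate. We show that a second candidate changes the rate, and we determine the new one.

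The setting is as follows. We observe independent pairs $(X_i,Y_i)$, $i=1,\ldots,n$, with $Y_i=f(X_i)+\varepsilon_i$. Here $X_i$ is uniform on $\mathcal X=[0,1]^d$ and $\varepsilon_i\sim N(0,\sigma^2)$ is independent of $X_i$. The first $n_1=\lfloor n/2\rfloor$ observations give estimates $\hat f_1,\ldots,\hat f_M$, where $M\ge2$ is fixed. The other $n_2$ observations are used for selection. We write $\|\cdot\|$ for the $L_2(\mathcal X)$ norm and $|A|$ for the volume of a set $A$. The ideal risk is

$$R^*(f)=\int_{\mathcal X}\min_{j\le M}E(\hat f_j(x)-f(x))^2\,dx .$$

For $M=2$ this is the risk of $\hat f(\cdot\,;A^*)$ in Yang (2008, Sect. 5).

For smoothness $\beta>0$, let $\rho_n=n^{-2\beta/(2\beta+d)}$ be the usual nonparametric rate. Define

$$\theta=\frac{2\beta d}{2\beta d+2\beta+d},\qquad \psi_n(r)=r^{\theta}\rho_n^{1-\theta}=\Big(\frac{r^d}{n}\Big)^{\theta/d}. \tag{1}$$

Under the conditions of Section 3, with candidates of fixed complexity, an ideal risk $r\in[1/n,\rho_n]$ can be turned into an actual risk of order $\psi_n(r)$. Section 4 shows that this order cannot be improved in general. On a logarithmic scale, then, the realizable part of the gain from $\rho_n$ to $r$ is the fraction $\theta$. In particular,

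$$\psi_n(1/n)=n^{-2\beta/(2\beta+d_*)},\qquad d_*=\frac{d}{d+1}.$$

When ideal selection has parametric risk, the effective dimension is therefore below one for every $d$.

Section 2 gives an example in which localized cross validation is far from optimal. The upper bound is in Section 3 and the lower bounds are in Section 4. Section 5 concludes, and the Appendix contains the proofs.

## 2. AN ILLUSTRATION WITH LOCALIZED CROSS VALIDATION

The localized cross validation (L-CV) of Yang (2008, Sect. 4) compares the squared prediction errors of the candidates on the test points in a ball around $x$. It then takes a majority vote over random splittings of the data. We allow any finite number of splittings into parts of sizes $n_1$ and $n_2$, and we break all ties by fair coins.

Let $d\ge2$, $z_1=x_1-1/2$, and $z_2=x_2-1/2$. Consider two candidates that ignore the training data, and a regression function that always agrees with one of them:

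$$\hat f_1=0,\qquad \hat f_2=z_1z_2,\qquad f=\max(z_1,0)\max(z_2,0). \tag{2}$$

Then $f$ is Lipschitz and $R^*(f)=0$.

PROPOSITION 1. *In example (2), L-CV with any nonrandom measurable radius function $\eta_n(x)$ has integrated risk at least $cn^{-6/(d+4)}$, where $c>0$ depends only on $d$ and $\sigma$.*

The radius may even be chosen with knowledge of $f$. Near the corner of the quadrant, a small ball holds too little information and a large ball favors the wrong candidate. This is compatible with consistency at each fixed point, but it makes the rate deteriorate with $d$.

The rule of the next section has risk $O((\log n)^{2d+1}/n)$ in this example, which is better by a power of $n$ when $d\ge3$. It pools observations over sets shaped by the candidates themselves.

## 3. SELECTION WITHOUT A MODEL FOR THE PREFERENCE REGION

### 3.1. Conditions

Let $\nu=\lceil\beta\rceil-1$. The Hölder norm $\|g\|_{(\beta)}$ is the smallest $L$ such that the partial derivatives of $g$ of orders $0,\ldots,\nu$ are bounded by $L$ and those of order $\nu$ are Hölder continuous with exponent $\beta-\nu$ and constant $L$.

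DEFINITION 1. *A set is semialgebraic of complexity at most $q$ if it is a Boolean combination of at most $q$ sets $\{P>0\}$, where each $P$ is a polynomial of degree at most $q$ with arbitrary real coefficients. A function has this property if its graph does.*

Condition 1. Almost surely, $\|\hat f_j-f\|_{(\beta)}\le L$ for all $j$.

Condition 2. On each cube of a regular partition of $\mathcal X$ into $K$ cubes, each $\hat f_j$ is almost surely semialgebraic of complexity at most $q$.

Condition 1 strengthens the supremum norm bound in Theorem 2 of Yang (2008). Condition 2 concerns only the form of the candidates. It holds with $K=1$ for polynomials and rational functions of fixed degree and for ReLU networks of fixed size. A growing $K$ allows regression splines of fixed degree on a regular grid. Neither condition refers to the preference region, and $f$ need not be semialgebraic.

### 3.2. The Selection Rule

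We use the following parametrization. It is an elementary variant of the algebraic lemma of Yomdin (1987) and Gromov (1987), in which countably many charts are allowed so that each has a nearly constant Jacobian. Related coverings by logarithmically many charts appear in Binyamini and Novikov (2019).

LEMMA 1. *Let $S\subset[0,1]^d$ be semialgebraic of complexity at most $q$. There are countably many injective $C^1$ maps $\phi:(0,1)^d\to S$, called charts, whose images are disjoint and cover $S$ up to a null set. Each chart has a rank $k\in\{0,1,\ldots\}$, and for a constant $C=C(d,q)$:*

*(i) the first partial derivatives of every chart are bounded by $C$;*

*(ii) a chart of rank $k$ satisfies $C^{-1}2^{-k}\le|\det\phi'|\le C2^{-k}$ everywhere;*

*(iii) at most $C(k+1)^{2d}$ charts have rank at most $k$.*

Let $\hat f_{(1)}(x)\le\cdots\le\hat f_{(M)}(x)$ be the ordered values of the candidates, with gaps $D_j=\hat f_{(j+1)}-\hat f_{(j)}$. Fix integers $J\ge0$ and $t\ge1$, and put $\epsilon=2^{-J}L$ and $\delta_i=2^i\epsilon$. For each $j<M$ and $0\le i<J$, take three steps.

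1. Form the set $S_{ij}=\{2\delta_i<D_j\le4\delta_i\}$.
2. Rescale each of the $K$ cubes to unit size, apply Lemma 1 to the part of $S_{ij}$ in it, and scale back. Retain the charts of rank at most $6i$.
3. Cut $(0,1)^d$ into $t_i^d$ equal cubes, where $t_i=\lceil tK^{-1/d}(i+1)^{-4}\rceil$. Their images under the retained charts are called $j$-cells.

Given sets $B_1,\ldots,B_{M-1}$, with $B_j$ a possibly empty union of $j$-cells, form $\hat f_{(1)}+\sum_jD_j1_{B_j}$. At each $x$, round this value to the nearest candidate value, taking the smaller one in a tie. Let $\mathcal G_{J,t}$ be the finite set of functions obtained in this way. When $M=2$, a member of $\mathcal G_{J,t}$ simply chooses the upper or the lower candidate on each cell.

Put $\lambda=\min\{1/(4\sigma^2),1/L^2\}$ and $\mathrm{pen}(J,t)=\log\#\mathcal G_{J,t}+J+t$. The estimator $\hat f$ is the function $g$ in a triple $(J,t,g)$, $g\in\mathcal G_{J,t}$, that minimizes

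$$\sum_{i=n_1+1}^n(Y_i-g(X_i))^2+\lambda^{-1}\mathrm{pen}(J,t). \tag{3}$$

Thus $\hat f$ selects one candidate at each $x$. It uses neither $\beta$ nor $R^*(f)$. We take the coefficients describing the candidates to be measurable in the data, and we construct the charts from them by a fixed cell decomposition algorithm.

### 3.3. The Risk Bound

THEOREM 1. *Under Conditions 1 and 2, for all $n\ge2$,*

$$E\|\hat f-f\|^2\le C\Big(R^*(f)+\psi_n(R^*(f))+\frac{K(\log n)^{2d+1}}{n}\Big),$$

*where $C$ depends only on $d,\beta,L,\sigma,M$, and $q$.*

The exponent can be understood heuristically. Suppose two candidates differ by about $\Delta$. A smooth $f$ needs a layer of width $\Delta^{1/\beta}$ to pass from one to the other, and both candidates are poor in that layer. An ideal risk $r$ therefore permits a switching boundary of area at most about $r\Delta^{-2-1/\beta}$. This is the mechanism by which a double-well energy controls perimeter in Modica and Mortola (1977). The data can resolve cubes of side $(n\Delta^2)^{-1/d}$, so the region becomes impossible to learn when its boundary has area $(n\Delta^2)^{1/d}$. Equating the two areas gives $\Delta^2=\psi_n(r)$. Lemma 1 makes the argument uniform over candidates that cross, touch, or differ only on thin sets.

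The last term in Theorem 1 is needed, apart from its logarithm. Suppose $K\le n\rho_n$. Let $\hat f_1=0$, and let $\hat f_2$ have on each of the $K$ cubes a polynomial bump of height $c\sqrt{K/n}$ that vanishes to high order on the faces. Every sum $f$ of some of these bumps satisfies both conditions and has $R^*(f)=0$. These functions form the standard hypercube with minimax risk of order $K/n$ (Tsybakov, 2009, Ch. 2).

## 4. LOWER BOUNDS FOR LEAST SQUARES CANDIDATES

The candidates in the last example were designed to be difficult. Actual procedures follow $f$, and one might hope that this makes ideal selection easier to mimic. We now consider familiar procedures from fixed models.

Let $\mathcal F=\{f:\|f\|_{(\beta)}\le1\}$, and let $V_1,V_2$ be finite-dimensional linear spaces of polynomials. Let $\hat f_j$ be the least squares fit, on the first $n_1$ observations, over $\{g\in V_j:\|g\|\le1\}$. This set contains the projection onto $V_j$ of every $f\in\mathcal F$. Conditions 1 and 2 hold throughout $\mathcal F$ with $K=1$ and fixed $L,q$.

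DEFINITION 2. *The minimax risk at ideal risk $r$ and the price of localization are, respectively,*

$$\mathcal M_n(r)=\inf_{\tilde f}\ \sup_{f\in\mathcal F:\,R^*(f)\le r}E\|\tilde f-f\|^2,\qquad 
\Lambda_n=\inf_{\tilde f}\ \sup_{f\in\mathcal F}\frac{E\|\tilde f-f\|^2}{R^*(f)+1/n}.$$

*The infima are over all estimators based on the $n$ observations.*

In the next two theorems, the positive constants $c,C,C_0,n_0$ depend only on $d,\beta,\sigma,V_1$, and $V_2$.

THEOREM 2. *Let $V_1$ consist of the constants and $V_2$ of the multiples of $x_1$. For every $d\ge1$ and $\beta>0$, if $n\ge n_0$ and $C_0/n\le r\le\rho_n$, then*

$$c\,\psi_n(r)\le\mathcal M_n(r)\le C\,\psi_n(r).$$

*Moreover, for $n\ge n_0$,*

$$c\,n^{d/(2\beta d+2\beta+d)}\le\Lambda_n\le C\,n^{d/(2\beta d+2\beta+d)}.$$

*The rule (3) attains both upper bounds.*

The bounds match with no logarithmic gap. Because the lower bounds cover all estimators, these rates cannot be improved by another class of sets in Yang's Theorem 2, by a classification method, or by localized averaging.

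A polynomial price is not peculiar to this pair of models.

THEOREM 3. *Let $V_1\ne V_2$ be any finite-dimensional spaces of polynomials, nested or not. If $n\ge n_0$ and $C_0/n\le r\le\rho_n$, then*

$$c\,r\,(\rho_n/r)^{(2\beta+d)/(2\beta d+4\beta+2d)}\le\mathcal M_n(r)\le C\,\psi_n(r).$$

*Moreover, for $n\ge n_0$,*

$$c\,n^{d/(2\beta d+4\beta+2d)}\le\Lambda_n\le C\,n^{d/(2\beta d+2\beta+d)}.$$

### Example

Take $\beta=1$ and $r=C_0/n$ in Theorem 2. For $d=1$, smoothness alone gives the rate $n^{-2/3}$, ideal selection promises $n^{-1}$, and the attainable rate is $n^{-4/5}$. For $d=10$, the three rates are $n^{-1/6}$, $n^{-1}$, and $n^{-11/16}$. For a constant against a straight line with intercept, with $d=\beta=1$, Theorem 3 places the price between the orders $n^{1/8}$ and $n^{1/5}$.

## 5. CONCLUDING REMARKS

For candidates of bounded complexity with smooth errors, a small ideal risk already forces the part of the preference region that matters to be simple. Localized selection can then succeed without a prior model for that region, at a rate that does not degenerate with the dimension. The ideal risk itself remains out of uniform reach by a power of $n$ for polynomial least squares candidates.

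The exact rate is established here for the pair in Theorem 2, which is a least favorable pair. For other pairs, Theorem 3 leaves a gap between two exponents. The constants depend on $d$ and $M$, and we have not addressed the cost of computing the charts.

## APPENDIX

The positive constants $c$ and $C$ may change from line to line. They depend only on the fixed quantities in the statement being proved.

**Proof of Proposition 1.** Write $D=z_1z_2$, $A=\{z_1>0,z_2>0\}$, and $\delta=n^{-1/(d+4)}/2$. Fix $x$ with $0<z_1,z_2<\delta$. We show that, for every radius $\eta$, L-CV selects $\hat f_1$ at $x$ with probability at least $c$. The integral of $D^2$ over these $x$ is $\delta^6/9$, so this suffices.

Let $B=B(x;\eta)\cap\mathcal X$ and $v=n\int_BD^2$. The vote of a splitting is determined by the sign of

$$W=\sum D(X_i)(2Y_i-D(X_i)),$$

where the sum is over the test points in $B$. Positive values favor $\hat f_2$.

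Let $x'$ be obtained from $x$ by setting $z_1=z_2=0$, and put $H(s)=\int_{B(x';s)\cap\mathcal X}D^2$. By reflection, $A$ contributes one quarter of $H(s)$. Contracting the convex set $\mathcal X$ toward $x'$ shows that $H(as)\le a^{d+4}H(s)$ for $a\ge1$. Hence, if $\eta\ge C_1\delta$ with $C_1$ large enough,

$$\int_{B\cap A}D^2\le\tfrac14H(\eta+2\delta)\le\tfrac13H(\eta-2\delta)\le\tfrac13\int_BD^2 .$$

In that case $EW\le-v/6$ and $\mathrm{Var}\,W\le(1+4\sigma^2)v$. If also $v\ge144(1+4\sigma^2)$, Chebyshev's inequality gives $P(W\ge0)\le1/4$. Markov's inequality, applied to the fraction of votes for $\hat f_2$, then shows that $\hat f_1$ wins with probability at least $1/2$.

In all remaining cases $v\le C$, because $\eta<C_1\delta$ implies $v\le Cn\delta^{d+4}$. Replace $f$ by $D/2$ on $B$. Under the new law, reversing the signs of the errors and the coins reverses the outcome, so $\hat f_1$ wins with probability $1/2$. The Kullback–Leibler divergence between the two laws is $v/(8\sigma^2)$. If $\pi$ is the probability that $\hat f_1$ wins under $f$, the data processing inequality gives

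$$-\tfrac12\log\{4\pi(1-\pi)\}\le v/(8\sigma^2).$$

Thus $\pi\ge\frac14e^{-v/(4\sigma^2)}\ge c$. ■

**Proof of Lemma 1.** We use the following standard facts about semialgebraic sets and maps of bounded complexity (van den Dries, 1998, Chs. 2–4 and 7).

- Sets defined from them by a fixed first-order formula have bounded complexity, whatever real constants occur in the formula.
- Such a set has boundedly many connected components and differs from its interior by a null set.
- Such a map is $C^1$ on an open semialgebraic subset of its domain that has full measure and bounded complexity.
- Up to a null set, such a subset of $[0,1]^d$ is a disjoint union of boundedly many bands $\{(y,u):y\in B,\ a(y)<u<b(y)\}$. Here $B\subset[0,1]^{d-1}$ and the functions $0\le a<b\le1$ have bounded complexity.

We prove a stronger statement by induction on $d$. Given also a semialgebraic map $F:S\to[0,1]^p$ of bounded complexity, the charts can be chosen so that each $F\circ\phi$ is $C^1$ with first partial derivatives bounded by $C$. The constant may now depend on $p$. For $d=0$ a nonempty $S$ is a point, and one chart of rank zero suffices, with determinant one by convention. Assume the stronger statement in dimension $d-1$.

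*Step 1: dimension $d$ without $F$.* It is enough to treat one band. Split its base into the sets $B_i=\{2^{-i-1}<b-a\le2^{-i}\}$, $i\ge0$. Their complexity is bounded independently of $i$. Apply the induction hypothesis to $B_i$ and the map $(a,b)$. For each resulting chart $\zeta$, of rank $k'$, define

$$\phi(y,u)=\big(\zeta(y),\ (1-u)\,a(\zeta(y))+u\,b(\zeta(y))\big),$$

and give it rank $k'+i$. These maps are injective and satisfy (i). Their images are disjoint and cover the band up to a null set. Because $|\det\phi'|=|\det\zeta'|\cdot(b-a)\circ\zeta$, they satisfy (ii). At most $C(k+1)^{2d-1}$ of them have rank at most $k$.

*Step 2: dimension $d$ with $F$.* After discarding a null set, $S$ is open and $G(x)=(x,F(x))$ is $C^1$. Split $S$ according to which $d\times d$ minor of $G'$ is the first to have the largest absolute value, and pass to interiors. That largest value is at least one.

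On a given piece, let $H$ consist of the corresponding $d$ coordinates of $G$. It is a local diffeomorphism, so its fibers are discrete and hence have bounded cardinality. Split the piece according to the lexicographic position of a point in its fiber, and again pass to interiors. This leaves boundedly many pieces, on each of which $H$ is a diffeomorphism onto an open set $O\subset[0,1]^d$ of bounded complexity.

Let $\zeta$ be the inverse map. By Cramer's rule and the choice of the minor, all entries of $(G\circ\zeta)'$ have absolute value at most one. Also $0<|\det\zeta'|\le1$. Apply Step 1 to each set

$$O_i=\{y\in O:2^{-i-1}<|\det\zeta'(y)|\le2^{-i}\},\qquad i\ge0.$$

Compose each resulting chart with $\zeta$ and add $i$ to its rank. The chain rule gives (i), (ii), and the bound for $F\circ\phi$. The covering property is preserved because $\zeta$ is a $C^1$ bijection. Summing the count in Step 1 over $i\le k$ gives (iii). ■

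For the next two lemmas, condition on the first part of the data. Write $e_j=\hat f_j-f$ and $m=\min_j|e_j|$.

LEMMA A.1. *Under Condition 1 there are constants $c_0,c_1,C>0$ with the following property. For $0<\delta\le L$, put*

$$w_\delta=c_0\delta^{1/\beta},\qquad Z_\delta=\{m\ge\delta\},\qquad T_\delta=\{x\in\mathcal X:\mathrm{dist}(x,Z_\delta)\le w_\delta\},$$

*where the distance to the empty set is infinite. Then $|T_\delta|\le C\,|\{m\ge c_1\delta\}|$.*

**Proof.** There is $c_1>0$ such that every nonzero polynomial $P$ of degree at most $\nu$ satisfies, on every cube $Q$,

$$\big|\{x\in Q:|P(x)|\le2c_1\sup\nolimits_Q|P|\}\big|\le|Q|/(2M). \tag{A.1}$$

Indeed, by scaling we may take the unit cube and $\sup|P|=1$. If no $c_1$ worked, compactness would give a polynomial of supremum norm one that vanishes on a set of volume at least $1/(2M)$.

Write $w=w_\delta$, and take $c_0$ small enough that $w\le1$. For $z\in Z_\delta$, choose a cube $Q_z\subset\mathcal X$ of side $w$ containing $z$. On $Q_z$, each $e_j$ differs from its Taylor polynomial of degree $\nu$ at $z$ by at most $CLw^\beta$. This is at most $c_1\delta$ when $c_0$ is small. Each Taylor polynomial has absolute value at least $\delta$ at $z$. Applying (A.1) to all $M$ of them shows that $m\ge c_1\delta$ on at least half of $Q_z$.

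Choose a maximal subset of $Z_\delta$ with pairwise distances greater than $2\sqrt d\,w$, and let $N$ be its size. Its cubes are disjoint, so $Nw^d/2\le|\{m\ge c_1\delta\}|$. The balls of radius $(2\sqrt d+1)w$ around its points cover $T_\delta$, so $|T_\delta|\le CNw^d$. ■

LEMMA A.2. *Under Conditions 1 and 2, for all $J\ge0$ and $t\ge1$, with $\epsilon=2^{-J}L$,*

$$\mathrm{pen}(J,t)\le C\big(t^d+K(J+1)^{2d+1}\big), \tag{A.2}$$

$$\min_{g\in\mathcal G_{J,t}}\|g-f\|^2\le C\Big(\epsilon^2+\|m\|^2+\frac{\|m\|^2}{t\,\epsilon^{1/\beta}}\Big). \tag{A.3}$$

**Proof.** By Lemma 1(iii), the number of $j$-cells is at most

$$C\sum_{i<J}K(i+1)^{2d}\big(1+t^dK^{-1}(i+1)^{-4d}\big)\le C\big(K(J+1)^{2d+1}+t^d\big).$$

This proves (A.2).

Put $e_{(j)}=\hat f_{(j)}-f$, which is continuous, and $A_j=\{e_{(j)}+e_{(j+1)}<0\}$. Thus $A_j$ is the set where $f$ exceeds the midpoint of the $j$th gap. The midpoints are nondecreasing in $j$, so

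$$g^*=\hat f_{(1)}+\sum_{j<M}D_j1_{A_j}$$

is at each point a candidate value nearest to $f$. Hence $|g^*-f|=m$. Rounding a number to the nearest candidate value at most doubles its distance from $g^*(x)$. It therefore suffices to find, for each $j$, a union $B_j$ of $j$-cells for which $\int_{A_j\triangle B_j}D_j^2$ is bounded by the right side of (A.3).

Fix $j$ and $i$, and abbreviate $w_{\delta_i},Z_{\delta_i},T_{\delta_i}$ to $w_i,Z_i,T_i$. Let $\phi$ be a retained chart of $S_{ij}$. After the rescaling in its construction, $\phi$ is Lipschitz with constant $CK^{-1/d}$. On $(0,1)^d$ define

$$\chi=1_{A_j}\circ\phi,\qquad v(y)=\min\{1,\mathrm{dist}(\phi(y),Z_i)/w_i\},\qquad U=\chi v .$$

The function $v$ is Lipschitz with constant $CK^{-1/d}/w_i$. We claim that $U$ has the same Lipschitz constant. Only the case $\chi(y)=1$, $\chi(y')=0$ needs checking. The segment from $y$ to $y'$ then contains a point $y''$ such that $e_{(j)}+e_{(j+1)}$ vanishes at $\phi(y'')$. There $f$ is the midpoint of two adjacent candidate values, so $m=D_j/2>\delta_i$. Thus $v(y'')=0$ and $|U(y)-U(y')|=|v(y)-v(y'')|$, which proves the claim.

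On the open set where $\phi\notin T_i$, we have $U=\chi$. Being continuous and $\{0,1\}$-valued there, $U$ is locally constant on that set.

Let $Q$ be one of the cubes of side $1/t_i$. Let $\bar U$ be the mean of $U$ on $Q$, and let $b_Q\in\{0,1\}$ be nearest to $\bar U$. The $L_1$ Poincaré inequality on a cube gives

$$\begin{aligned}
\int_Q|\chi-b_Q|&\le2\int_Q|\chi-\bar U|\le2\int_Q|\chi-U|+\frac C{t_i}\int_Q|\nabla U|\\
&\le C\Big(1+\frac{K^{-1/d}}{t_iw_i}\Big)\,|Q\cap\phi^{-1}(T_i)| .
\end{aligned}$$

By the definitions of $t_i$ and $w_i$,

$$\frac{K^{-1/d}}{t_iw_i}\le\frac{(i+1)^42^{-i/\beta}}{c_0\,t\,\epsilon^{1/\beta}}\le\frac{C}{t\,\epsilon^{1/\beta}} .$$

Include the cell $\phi(Q)$ in $B_j$ exactly when $b_Q=1$. By Lemma 1(ii), the Jacobian varies on a chart by a bounded factor, so the preceding comparison of volumes also holds for the images under $\phi$. The discarded charts of $S_{ij}$ have total volume at most

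$$C\sum_{k>6i}(k+1)^{2d}2^{-k}\le C2^{-3i}.$$

Summing over the disjoint cells yields

$$|(A_j\triangle B_j)\cap S_{ij}|\le C2^{-3i}+C\Big(1+\frac1{t\epsilon^{1/\beta}}\Big)|T_i| .$$

On $S_{ij}$ we have $D_j\le4\delta_i$. Outside all these sets $D_j\le2\epsilon$, because $D_j\le2L$ everywhere. Hence

$$\int_{A_j\triangle B_j}D_j^2\le4\epsilon^2+C\epsilon^2\sum_{i\ge0}4^i2^{-3i}+C\Big(1+\frac1{t\epsilon^{1/\beta}}\Big)\sum_{i<J}\delta_i^2|T_i| .$$

Finally, Lemma A.1 and the geometric growth of $\delta_i$ give

$$\sum_{i<J}\delta_i^2|T_i|\le C\int\sum_i\delta_i^2\,1\{c_1\delta_i\le m(x)\}\,dx\le C\|m\|^2 .$$

This proves (A.3). ■

**Proof of Theorem 1.** We start with the standard argument for complexity penalties (cf. Barron, 1991). Let $E_2$ denote expectation given the first part of the data. For $g\in\mathcal G_{J,t}$, put $h=g-f$, so that $|h|\le L$, and

$$W(g)=\sum_{i>n_1}\big(h(X_i)^2-2\varepsilon_ih(X_i)\big).$$

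Minimizing (3) is the same as minimizing $\lambda W(g)+\mathrm{pen}(J,t)$. By the choice of $\lambda$,

$$E_2e^{-\lambda(h(X)^2-2\varepsilon h(X))}=\int e^{-(\lambda-2\lambda^2\sigma^2)h^2}\le\int e^{-\lambda h^2/2}\le e^{-\lambda\|h\|^2/4}.$$

It follows that

$$E_2\sum_{J,t}\ \sum_{g\in\mathcal G_{J,t}}\exp\Big\{\frac{\lambda n_2}{4}\|g-f\|^2-\lambda W(g)-\mathrm{pen}(J,t)\Big\}\le\sum_{J\ge0,\,t\ge1}e^{-J-t}<1 .$$

Keep only the selected term and apply Jensen's inequality. The minimizing property, together with $E_2W(g)=n_2\|g-f\|^2$ for fixed $g$, gives

$$E_2\|\hat f-f\|^2\le4\inf_{J,t}\Big(\min_{g\in\mathcal G_{J,t}}\|g-f\|^2+\frac{\mathrm{pen}(J,t)}{\lambda n_2}\Big). \tag{A.4}$$

Let $r=\|m\|^2\le L^2$ and $s=\max\{\psi_n(r),1/n\}\le C$. Take the smallest $J\ge0$ with $\epsilon^2\le s$, and take $t=\lceil(ns)^{1/d}\rceil$. Then

$$cs\le\epsilon^2\le s,\qquad J+1\le C\log n,\qquad t^d\le2^dns .$$

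Because $1/\theta=1+1/d+1/(2\beta)$, (1) gives $r\le n^{1/d}s^{1+1/d+1/(2\beta)}$. Hence $r/(t\epsilon^{1/\beta})\le Cs$. Combining (A.2)–(A.4),

$$E_2\|\hat f-f\|^2\le C\big(r+\psi_n(r)+K(\log n)^{2d+1}/n\big).$$

Now $Er\le R^*(f)$, and $\psi_n$ is increasing and concave. Taking expectations completes the proof. ■

We turn to the setting of Section 4. Let $P_j$ be the orthogonal projection onto $V_j$. We first note that

$$\sup_{f\in\mathcal F}E\|\hat f_j-P_jf\|^2\le C/n . \tag{A.5}$$

To see this, let $\Phi$ be the vector of an orthonormal basis of $V_j$, let $\hat G$ be its empirical Gram matrix, and let $u$ be the coefficient vector of $\hat f_j-P_jf$. Because $P_jf$ is feasible, $u^T\hat Gu\le2u^T\xi$, where

$$\xi=n_1^{-1}\sum_{i\le n_1}\Phi(X_i)(Y_i-P_jf(X_i)).$$

The summands have mean zero, so $E|\xi|^2\le C/n$. If the smallest eigenvalue of $\hat G$ is at least $1/2$, then $|u|\le4|\xi|$. The complementary event has probability at most $C/n$ by Chebyshev's inequality, and $|u|\le2$ always. This proves (A.5).

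Both lower bounds come from one construction. Put $\gamma=1+d/(2\beta)$ and $h_0=n^{-1/(2\beta+d)}$, so that $n\rho_n=h_0^{-d}$.

LEMMA A.3. *Fix $u_1\in V_1$, $u_2\in V_2$, and $\kappa>0$, and put $D=u_2-u_1$. Let $s\ge1$ be such that $h=sh_0$ is the reciprocal of an integer. Let $I$ be a union of $N\ge32$ cubes of the grid of side $h$, and put $p=|I|$. Assume that*

$$\int_{I'}D^2\ge\kappa p\quad\text{for all measurable }I'\subset I\text{ with }|I'|\ge2^{-d-2}p . \tag{A.6}$$

*Let $\bar u=u_1+\frac12D1_I$ and $b^2=\sum_{j=1}^2\|P_j\bar u-u_j\|^2$. For every $0<a\le a_0$, there is a finite subset of $\mathcal F$ on which*

$$R^*(f)\le Ca^2\rho_ns^{-d}(b^2+ps^{-\gamma})+C/n \tag{A.7}$$

*and on which every estimator has maximum risk at least $ca^2\rho_ns^{-d}p$. The positive constants $a_0,c,C$ do not depend on $n,s,I$, or $a$.*

**Proof.** Take $a_0\le1$, and set $\Delta=a\rho_n^{1/2}s^{-d/2}$ and $w=hs^{-\gamma}/4$. Then

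$$\Delta^2h^d=a^2/n,\qquad \Delta=a(4w)^\beta,\qquad w\le h/4 .$$

For each grid cube $Q\subset I$, choose a smooth function $0\le\chi_Q\le1$ supported in the interior of $Q$. Choose it equal to one on the concentric cube of side $h-2w$, called the core, with derivatives of order $k$ bounded by $C_kw^{-k}$. For $\omega\in\{0,1\}^N$ define

$$f_\omega=\Delta\Big(u_1+D\sum_Q\omega_Q\chi_Q\Big),\qquad g_\omega=\Delta\Big(u_1+D\sum_Q\omega_Q1_Q\Big).$$

The derivatives of $f_\omega$ of order $k\le\nu+1$ are bounded by $C\Delta w^{-k}$. Therefore $\|f_\omega\|_{(\beta)}\le C\Delta w^{-\beta}\le Ca$, and $f_\omega\in\mathcal F$ if $a_0$ is small. Also,

$$\|f_\omega-g_\omega\|^2\le C\Delta^2p\,w/h\le C\Delta^2ps^{-\gamma}. \tag{A.8}$$

An orthonormal basis of $V_j$ is bounded, so $\|P_j(D1_B)\|\le C|B|$ for every measurable $B$. For uniformly random $\omega$, it follows that

$$E_\omega\sum_j\|P_j(g_\omega-\Delta\bar u)\|^2=\frac{\Delta^2}{4}\sum_{j,Q}\|P_j(D1_Q)\|^2\le C\Delta^2Nh^{2d}\le C/n .$$

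By Markov's inequality, the sum on the left is at most $2C/n$ for all $\omega$ in a set $\Omega$ containing at least half of $\{0,1\}^N$. For $\omega\in\Omega$, (A.5) and (A.8) give, under $f_\omega$,

$$E\|\hat f_j-\Delta u_j\|^2\le C\big(1/n+\Delta^2ps^{-\gamma}+\Delta^2b^2\big).$$

At almost every $x$, $g_\omega(x)$ equals $\Delta u_1(x)$ or $\Delta u_2(x)$. Selecting the corresponding candidate shows that

$$R^*(f_\omega)\le2\|f_\omega-g_\omega\|^2+2\sum_jE\|\hat f_j-\Delta u_j\|^2 .$$

Thus (A.7) holds for all $\omega\in\Omega$.

By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most $2^Ne^{-N/8}$ points. Hence $\Omega$ has a subset $\Omega'$ of size at least $e^{N/8}/2$ whose members differ in at least $N/4$ coordinates. For distinct $\omega,\omega'\in\Omega'$, the cores on which they differ have total volume at least $2^{-d-2}p$. By (A.6),

$$\|f_\omega-f_{\omega'}\|^2\ge\kappa\Delta^2p .$$

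The Kullback–Leibler divergence between the laws of the $n$ observations is

$$\frac{n}{2\sigma^2}\|f_\omega-f_{\omega'}\|^2\le Cn\Delta^2p=Ca^2N .$$

By Fano's inequality (Tsybakov, 2009, Ch. 2), every test among $\Omega'$ has average error probability at least

$$1-\frac{Ca^2N+\log2}{N/8-\log2}\ge\frac12 ,$$

provided $a_0$ is small. Applying this to the member nearest to a given estimator shows that its maximum risk is at least $\kappa\Delta^2p/8$. ■

**Proof of Theorem 2.** The upper bounds hold for any $V_1,V_2$. For $1/n\le r\le\rho_n$ we have $r\le\psi_n(r)$ and

$$(\log n)^{2d+1}/n\le C\psi_n(1/n)\le C\psi_n(r).$$

Theorem 1 therefore gives $\mathcal M_n(r)\le C\psi_n(r)$. With $\bar r=R^*(f)+1/n$,

$$\frac{\psi_n(R^*(f))}{\bar r}\le\Big(\frac{\rho_n}{\bar r}\Big)^{1-\theta}\le(n\rho_n)^{1-\theta}=n^{d/(2\beta d+2\beta+d)},$$

so Theorem 1 also gives the upper bound on $\Lambda_n$.

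For the lower bound, take

$$u_1=\frac{21}{32},\qquad u_2=x_1,\qquad I=\Big\{x\in\mathcal X:\ \Big|x_1-\frac{21}{32}\Big|\le\frac14\Big\}.$$

Then $p=1/2$, $\int_ID=0$, and $\int_ID^2=1/96$. Consequently $\int\bar u=u_1$ and

$$\int\bar u\,x_1=\frac{21}{64}+\frac1{192}=\frac13=\int x_1^2 .$$

Thus $P_j\bar u=u_j$ for both $j$, and $b=0$. Condition (A.6) holds with $\kappa$ depending only on $d$, because $|\{|D|<\eta\}|\le2\eta$ for every $\eta>0$.

Let $s_0=(\rho_n/r)^{1/(d+\gamma)}\ge1$, and choose $s\in[s_0,2s_0)$ so that $h=sh_0$ is an integer power of two. For $r\ge1/n$ we have $h\le2h_0^{\gamma/(d+\gamma)}$, which tends to zero. Hence, for large $n$, $I$ is a union of at least 32 grid cubes and Lemma A.3 applies.

The right side of (A.7) is at most $Ca^2r+C/n$. This is at most $r$ if $a$ is a sufficiently small constant and $r\ge C_0/n$ with $C_0$ large. Because $d/(d+\gamma)=\theta$,

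$$\mathcal M_n(r)\ge c\rho_ns_0^{-d}=c\rho_n(r/\rho_n)^{\theta}=c\,\psi_n(r).$$

Finally, $\Lambda_n\ge n\mathcal M_n(C_0/n)/(C_0+1)$, which gives the lower bound on $\Lambda_n$. ■

**Proof of Theorem 3.** The upper bounds were just proved. After relabeling, there is $u_1\in V_1\setminus V_2$. Take $u_2=P_2u_1$, so that $D\ne0$. Fix a dyadic cube $I_0$ on which $|D|$ is bounded away from zero. Then (A.6) holds, with a fixed $\kappa$, for every $I\subset I_0$.

Let $s_0=(\rho_n/r)^{1/(d+2\gamma)}$, and again choose $s\in[s_0,2s_0)$ so that $h=sh_0$ is an integer power of two. Uniformly over $1/n\le r\le\rho_n$, we have $h\to0$ and

$$s^{-\gamma}h^{-d}\ge c\,h_0^{-d\gamma/(d+2\gamma)}\to\infty .$$

For large $n$ we may therefore let $I$ consist of $N=\lfloor|I_0|s^{-\gamma}h^{-d}\rfloor\ge32$ grid cubes inside $I_0$. Then $cs^{-\gamma}\le p\le s^{-\gamma}$.

Because $P_ju_1=u_j$ for both $j$, we have $P_j\bar u-u_j=\frac12P_j(D1_I)$, and hence $b\le Cp$. The right side of (A.7) is at most

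$$Ca^2\rho_ns^{-d-2\gamma}+C/n\le Ca^2r+C/n\le r$$

for a small constant $a$ and $r\ge C_0/n$. Lemma A.3 gives

$$\mathcal M_n(r)\ge c\rho_ns_0^{-d-\gamma}=c\,r\,(\rho_n/r)^{\gamma/(d+2\gamma)} .$$

The exponent equals $(2\beta+d)/(2\beta d+4\beta+2d)$. Taking $r=C_0/n$ and using $n\rho_n=n^{d/(2\beta+d)}$ gives the lower bound on $\Lambda_n$. ■
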